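# A Short Convergence Proof for the Butterfly Relaxation Method with Bounded Multipliers, and a Correction of Its Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Migot, Haddou & Dussault for the butterfly relaxation of mathematical programs with complementarity constraints. The theorem says that a limit of KKT points with bounded multipliers is A-stationary, and it gives criteria for M- and S-stationarity. In particular, such a limit is M-stationary when the parameters satisfy $t=o(r)$. All of these conclusions follow from one identity.

The same authors also state that, for $t=o(r)$, boundedness may be replaced by the constraint qualification MPCC-CRSC. We show by a counterexample that this is false, and we prove the statement under MPCC-CPLD instead. The corrected result extends to sufficiently accurate $\epsilon$-stationary points whose equality constraints satisfy an approximate complementarity condition.

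**Keywords:** MPCC - butterfly relaxation - M-stationarity - constraint qualification - CPLD - CRSC

**AMS Subject Classification:** 90C30, 90C33, 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^m$ and $G,H:\mathbb R^n\to\mathbb R^q$ be of class $C^1$. The problem studied here is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge 0. \tag{MPCC}$$

A relaxation method replaces (MPCC) by a sequence of more regular non-linear programs. Its analysis consists in finding which stationarity condition holds at a limit of their KKT points.

The method of Scholtes [11] yields C-stationary limits under a suitable constraint qualification. M-stationary limits were obtained by Kadrani, Dussault & Benchakroun [4], and then by Kanzow & Schwartz [5] under a condition of CPLD type. Ramos [10] weakened the qualification for both schemes. Lämmel & Shikhman [7] recently studied a disjunctive description of the feasible set of [5]. Inexact solution of the sub-problems can destroy M-stationarity [6], and a stronger notion of approximate stationarity that restores it is proposed in [2].

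The butterfly relaxation is due to Migot, Haddou & Dussault [8]. Throughout, we refer to the 2016 version of that paper and make no claim about its later revisions. Its convergence results are of two kinds.

**Results that assume bounded multipliers.** These are the main convergence theorem [8, Theorem 4.1], its consequence for $t=o(r)$ [8, Corollary 4.1], and the inexact version [8, Lemma 4.4]. We prove all three at full strength. The original proof of the theorem distinguishes nine cases and relies on a separate lemma for weak stationarity. We start from the same expression of the multipliers, but first order each pair $(G_i,H_i)$. The cases then reduce to the single identity (9), which passes to the limit. In the inexact version, the hypothesis $\epsilon=o(r)$ used in [8] turns out to be unnecessary.

**Results that assume only MPCC-CRSC.** These are [8, Proposition 4.2 and Theorem 4.5]. We do not prove them, because they are false as stated. In Example 4.1, MPCC-CRSC holds, yet strict local minimizers of the relaxed problems converge to a point that is not M-stationary. For $t=o(r)$ and exact KKT points, we prove M-stationarity under MPCC-CPLD, which covers both MPCC-MFCQ and MPCC-CRCQ. For inexact points under MPCC-CPLD, we keep the accuracy requirement of [8] and add a condition on the equality constraints. Example 4.2 shows that this condition cannot be dropped.

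Section 2 contains the definitions and a lemma on perturbed KKT systems. Section 3 describes the relaxation. The main theorem is proved in Section 4.1, which does not use that lemma. Section 4.2 treats inexact points and constraint qualifications, and Section 4.3 gives the counterexamples.

**Notations:** For non-negative sequences, $a_k=o(b_k)$ means that $a_k\le\delta_kb_k$ for large $k$, with $\delta_k\to0$. This always holds if $a_k=0$. Subsequences are not relabelled.

## 2 Preliminaries

### 2.1 Non-Linear Programming

**Definition 2.1** ([8, Definition 2.6]). Let $\epsilon\ge0$. A point $x$ is *$\epsilon$-stationary* for $\min\{f(x): g(x)\le0,\ h(x)=0\}$, with multipliers $\lambda^g\ge0$ and $\lambda^h$, if

$$\Big\|\nabla f(x)+\sum_i\lambda_i^g\nabla g_i(x)+\sum_i\lambda_i^h\nabla h_i(x)\Big\|_\infty\le\epsilon$$

and $|h_i(x)|\le\epsilon$, $g_i(x)\le\epsilon$, $|\lambda^g_ig_i(x)|\le\epsilon$ for all $i$. For $\epsilon=0$ it is a *KKT point*.

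A finite family of vectors is *positively dependent* if some non-trivial combination of them with non-negative coefficients vanishes. Otherwise it is *positively independent*.

### 2.2 Mathematical Programs with Complementarity Constraints

Let $x^*$ be feasible for (MPCC), and put $\mathcal I_g=\{i: g_i(x^*)=0\}$. The sets $\mathcal I^{+0}$, $\mathcal I^{0+}$ and $\mathcal I^{00}$ collect the indices for which $(G_i(x^*),H_i(x^*))$ has the indicated signs. For $\Lambda=(\lambda^g,\lambda^h,\eta^G,\eta^H)$, write

$$D(x,\Lambda)=\sum_i\lambda^g_i\nabla g_i(x)+\sum_i\lambda^h_i\nabla h_i(x)-\sum_i\eta^G_i\nabla G_i(x)-\sum_i\eta^H_i\nabla H_i(x).$$

**Definition 2.2.** Suppose that $\lambda^g\ge0$, that $\lambda^g$ vanishes outside $\mathcal I_g$, that $\eta^G$ vanishes on $\mathcal I^{+0}$, and that $\eta^H$ vanishes on $\mathcal I^{0+}$. Then $\Lambda$ is

- of *type A* if $\eta_i^G\ge0$ or $\eta_i^H\ge0$, for each $i\in\mathcal I^{00}$;
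- of *type M* if $\eta_i^G\eta_i^H=0$ or $\eta_i^G,\eta_i^H>0$, for each $i\in\mathcal I^{00}$;
- of *type S* if $\eta_i^G,\eta_i^H\ge0$, for each $i\in\mathcal I^{00}$.

The point $x^*$ is *A-, M- or S-stationary* if $\nabla f(x^*)+D(x^*,\Lambda)=0$ for some $\Lambda$ of that type.

**Definition 2.3.** Call $\Lambda$ *singular* if it is non-zero, of type M, and $D(x^*,\Lambda)=0$.

- *MPCC-MFCQ* holds at $x^*$ if there is no singular $\Lambda$.
- *MPCC-CPLD* holds at $x^*$ if, for every singular $\Lambda$, the gradients with a non-zero coefficient in $\Lambda$ are linearly dependent at all points near $x^*$.

CPLD goes back to Qi & Wei [9]; see [3, 5] for versions adapted to (MPCC). MPCC-CPLD follows from MPCC-MFCQ. It also follows from MPCC-CRCQ, which asks that every family of gradients of constraints active at $x^*$ have locally constant rank.

MPCC-CRSC [8, Definition 2.11] asks for locally constant rank of certain families

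$$\{\nabla g_i\ (i\in\mathcal I_1),\ \ \nabla h_i\ (1\le i\le m),\ \ \nabla G_i\ (i\in\mathcal I_3),\ \ \nabla H_i\ (i\in\mathcal I_4)\}, \tag{1}$$

where $\mathcal I_1\subseteq\mathcal I_g$, $\ \mathcal I^{0+}\subseteq\mathcal I_3\subseteq\mathcal I^{0+}\cup\mathcal I^{00}$ and $\mathcal I^{+0}\subseteq\mathcal I_4\subseteq\mathcal I^{+0}\cup\mathcal I^{00}$. The rule that selects these families will not matter, since in our examples all families of the form (1) have constant rank.

### 2.3 A Lemma on Perturbed KKT Systems

The next lemma is needed only in Section 4.2. Part (c) combines the usual Carathéodory reduction with the functional dependence argument by which Andreani, Martínez & Schuverdt [1] derived quasinormality from CPLD.

**Lemma 2.1.** *Let $(c_j)_{j\in J}$ be finitely many $C^1$ functions vanishing at $x^*$. Let $x^k\to x^*$, $y_j^k\ge0$ and $d_j^k\to0$ in $\mathbb R^n$ satisfy*

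$$\nabla f(x^k)+\sum_{j\in J}y_j^k\big(\nabla c_j(x^k)+d_j^k\big)\to0. \tag{2}$$

*Then $-\nabla f(x^*)$ is a non-negative combination of the $\nabla c_j(x^*)$ in each of the following cases.*

*(a) The sequence $\{y^k\}$ is bounded.*

*(b) The vectors $\nabla c_j(x^*)$ are positively independent.*

*(c) Every subfamily of the $\nabla c_j$ that is positively dependent at $x^*$ is linearly dependent at all points near $x^*$, and there are $e_k\ge0$ and $w_j^k>0$ with $e_k/w_j^k\to0$ and*

$$y_j^k\big(w_j^k\|d_j^k\|-c_j(x^k)\big)\le e_k\qquad(j\in J). \tag{3}$$

*Proof.* For (a), take a convergent subsequence of $\{y^k\}$. In case (b) the sequence is bounded, since otherwise dividing (2) by $\|y^k\|$ would give a positive dependence in the limit.

We prove (c) by induction on $|J|$. By (b), we may assume that there is a positively dependent subfamily at $x^*$. Take a minimal one, indexed by $C\subseteq J$, so that $\sum_{j\in C}z_j\nabla c_j(x^*)=0$ with all $z_j>0$. Fix $\ell\in C$, normalize $z_\ell=1$, and put $B=C\setminus\{\ell\}$. The vectors $\nabla c_j(x^*)$, $j\in B$, are linearly independent. Otherwise, subtracting from $z$ a suitable multiple of a relation among them would give a smaller positively dependent subfamily.

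Complete $c_B=(c_j)_{j\in B}$ to a $C^1$ coordinate system around $x^*$. By hypothesis, $\nabla c_\ell$ lies in the span of the $\nabla c_j$, $j\in B$, near $x^*$. So $c_\ell$ does not depend on the added coordinates. Thus $c_\ell=\chi(c_B)$ locally, where $\chi$ is $C^1$, $\chi(0)=0$ and $\nabla\chi(0)=-z_B$. The chain rule and the mean value theorem now give vectors $z^k\to z$ and $\tilde z^k\to z$, positive for large $k$, with

$$\sum_{j\in C}z_j^k\nabla c_j(x^k)=0,\qquad\sum_{j\in C}\tilde z_j^k\,c_j(x^k)=0. \tag{4}$$

Let $\gamma_k=\min_{j\in C}y_j^k/z_j^k$. Since $e_k\ge0$, inequality (3) remains true when $y_j^k$ is replaced by any number in $[0,y_j^k]$. Apply it with $\gamma_kz_j^k$, multiply by $\tilde z_j^k/z_j^k$, and sum over $C$. The values $c_j(x^k)$ cancel by (4), leaving

$$\gamma_k\sum_{j\in C}\tilde z_j^kw_j^k\|d_j^k\|\le e_k\sum_{j\in C}\tilde z_j^k/z_j^k.$$

Hence $\gamma_k\|d_j^k\|=O(e_k/w_j^k)\to0$ for $j\in C$. Together with (4), this shows that (2) and (3) still hold after replacing $y_j^k$ by $y_j^k-\gamma_kz_j^k\ge0$ for $j\in C$. Along a subsequence, one fixed index now has weight zero. Remove it and apply the induction hypothesis. □

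## 3 The Butterfly Relaxation Method

Let $\theta:\mathbb R\to(-\infty,1]$ be $C^1$, concave and non-decreasing, linear on $(-\infty,0]$, with $\theta(0)=0$ and $\theta(z)\to1$ as $z\to\infty$. Then $\theta'(0)>0$. For $t,r>0$, put

$$\psi(z)=t\,\theta(z/r),\qquad\kappa=t\,\theta'(0)/r.$$

The function $\psi$ is positive on $(0,\infty)$, and

$$0\le\psi'\le\kappa,\qquad|\psi(z)|\le\kappa|z|,\qquad z\psi'(z)\le\psi(z)\le t. \tag{5}$$

The inequality $z\psi'(z)\le\psi(z)$ comes from concavity. Define

$$F_{1i}=H_i-\psi(G_i),\qquad F_{2i}=G_i-\psi(H_i),\qquad
\phi(u,v)=\begin{cases}uv,&u+v\ge0,\\-\frac12(u^2+v^2),&u+v\le0.\end{cases}$$

The function $\phi$, taken from [5], is $C^1$ and has the sign of $\min(u,v)$. For $\bar r\ge0$, the relaxed problem of [8] is

$$\begin{aligned}\min_x\ &f(x)\\ \text{s.t. }&g(x)\le0,\quad h(x)=0,\\ &G_i(x)\ge-\bar r,\quad H_i(x)\ge-\bar r,\quad\phi(F_{1i}(x),F_{2i}(x))\le0\qquad(1\le i\le q).\end{aligned}\tag{R}$$

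Denote its multipliers by $\lambda^g,\lambda^h,\lambda^G,\lambda^H,\lambda^\Phi$. With $(\sigma_i,\tau_i)=\lambda_i^\Phi\nabla\phi(F_{1i},F_{2i})$, set

$$\eta_i^G=\lambda_i^G+\psi'(G_i)\sigma_i-\tau_i,\qquad\eta_i^H=\lambda_i^H-\sigma_i+\psi'(H_i)\tau_i. \tag{6}$$

Then $\Lambda=(\lambda^g,\lambda^h,\eta^G,\eta^H)$ is the vector of multipliers used in [8, (8) and (10)]. The gradient of the Lagrangian of (R) equals $\nabla f(x)+D(x,\Lambda)$.

**Standing assumptions.** From now on, $(R_k)$ is problem (R) with parameters satisfying

$$t_k\to0,\qquad r_k\to0,\qquad\bar r_k\to0,\qquad\kappa_k\le1.$$

In [8], $\bar r_k\to0$ results from $\bar r_k=O(r_k^2/t_k)$ and $r_k^2=o(t_k)$. We do not need these two relations otherwise.

Let $x^k\to x^*$, where $x^k$ is $\epsilon_k$-stationary for $(R_k)$ and $\epsilon_k\to0$. Then

$$\nabla f(x^k)+D(x^k,\Lambda^k)\to0. \tag{7}$$

The limit $x^*$ is feasible for (MPCC). Indeed, $\phi(F_{1i},F_{2i})\le\epsilon_k$ forces $\min(F_{1i},F_{2i})\le\sqrt{\epsilon_k}$, and therefore

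$$-\bar r_k-\epsilon_k\le\min\big(G_i(x^k),H_i(x^k)\big)\le t_k+\sqrt{\epsilon_k}.$$

All our hypotheses and conclusions are invariant under exchanging $G_i$ and $H_i$ for any single $i$. After passing to a subsequence, we may therefore assume in the proofs that

$$G_i(x^k)\ge H_i(x^k)\quad\text{for all }i\text{ and }k. \tag{8}$$

Then $H(x^*)=0$ and $\mathcal I^{0+}=\emptyset$. Also $F_{2i}(x^k)\ge F_{1i}(x^k)$, because $z+\psi_k(z)$ is increasing.

## 4 Theoretical Properties

### 4.1 Convergence

At a KKT point $x^k$ of $(R_k)$, define

$$\mu_i^k=\lambda_i^{\Phi,k}\max\big(F_{1i}(x^k),F_{2i}(x^k)\big),\qquad s_i^k=\psi_k'\big(\max(G_i(x^k),H_i(x^k))\big)\in[0,\kappa_k].$$

**Theorem 4.1.** *Under the standing assumptions, let $x^k\to x^*$ be KKT points of $(R_k)$ with $\{\Lambda^k\}$ bounded. Then $\{\mu^k\}$ is bounded, and*

*(i) $x^*$ is S-stationary if $\mu_i^k\to0$ for all $i\in\mathcal I^{00}$;*

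*(ii) $x^*$ is M-stationary if $\mu_i^ks_i^k\to0$ for all $i\in\mathcal I^{00}$;*

*(iii) $x^*$ is A-stationary in every case.*

*Proof.* Fix $i$ and $k$, omit them from the notation, and suppose by symmetry that $G\ge H$. We claim that

$$\eta^G=\lambda^G+\mu s,\qquad\eta^H=\lambda^H-\mu,\qquad\mu\ge0,\qquad\mu\lambda^G=\mu\lambda^H=0. \tag{9}$$

This is clear if $\lambda^\Phi=0$. Otherwise $\phi(F_1,F_2)=0$, so $F_1=0\le F_2$ and $(\sigma,\tau)=(\mu,0)$. With (6), this gives the first three relations. If $\mu>0$, then $0<F_2=G-\psi(\psi(G))$, which forces $G>0$ because $|\psi(z)|\le|z|$. Then $H=\psi(G)>0$ as well, so $\lambda^G=\lambda^H=0$. This proves (9).

By (9), each of $\lambda^G,\lambda^H,\mu$ lies between $0$ and $\|\Lambda\|_\infty$. Pass to a subsequence along which (8) holds and $\Lambda^k,\lambda^{G,k},\lambda^{H,k},\mu^k,s^k$ converge. The limits satisfy (9), and $\nabla f(x^*)+D(x^*,\Lambda)=0$ by (7). The limit $\lambda^g$ is non-negative and vanishes outside $\mathcal I_g$.

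For $i\in\mathcal I^{+0}$ and large $k$, we have $\lambda_i^{G,k}=0$, and $s_i^k\le t_k/G_i(x^k)\to0$ by (5). Hence $\eta_i^G=0$.

For $i\in\mathcal I^{00}$, (9) says that either $\mu_i=0$ and $\eta_i^G,\eta_i^H\ge0$, or $(\eta_i^G,\eta_i^H)=(\mu_is_i,-\mu_i)$ with $\mu_is_i\ge0$. Statements (i), (ii) and (iii) follow. □

This contains every case of [8, Theorem 4.1]:

- Its condition (i.a), $G_i(x^k)=H_i(x^k)=-\bar r_k$ for large $k$, gives $\mu_i^k=0$.
- Its condition (i.b), boundedness of $\lambda_i^{\Phi,k}$, gives $\mu_i^k\to0$, since $F_{1i},F_{2i}\to0$ for $i\in\mathcal I^{00}$.
- Its condition (i.c) asks directly that $\mu_i^k\to0$.
- Its condition (ii) asks, for the remaining indices, that $s_i^k\to0$ along the iterates with $\min(F_{1i},F_{2i})=0<\max(F_{1i},F_{2i})$. As $\mu_i^k$ is bounded and vanishes at all other iterates, $\mu_i^ks_i^k\to0$.
- Its case (iii) is covered by (iii) above.

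Since $s_i^k\le\kappa_k$, we also recover [8, Corollary 4.1].

**Corollary 4.1.** *If in addition $t_k=o(r_k)$, then $x^*$ is M-stationary.*

### 4.2 Convergence of the $\epsilon$-Stationary Points

We first prove an approximate form of (9).

**Lemma 4.1.** *Let $x$ be $\epsilon$-stationary for (R), with $\kappa\le1$. Fix $i$ and suppose that $a:=G_i(x)\ge b:=H_i(x)$. Put $\rho=\max(|a|,|b|)$, and let $\delta\ge0$ satisfy $\epsilon\le\delta(1-\kappa)\rho$. Then there are $\alpha,\beta,\mu\ge0$ with*

$$|\eta_i^G-\alpha-\mu\psi'(a)|\le4\delta,\qquad|\eta_i^H-\beta+\mu|\le4\delta,\qquad\alpha a\le\epsilon,\qquad\beta b\le\epsilon, \tag{10}$$

*and such that $\mu>0$ implies*

$$\alpha=\beta=0,\qquad a>0,\qquad\epsilon\le\delta a,\qquad\mu\big(a\psi'(a)-b\big)\le\epsilon. \tag{11}$$

*Proof.* Omit the index $i$. Put $u=b-\psi(a)$, $v=a-\psi(b)$ and $N=\max(|u|,|v|)$, and recall that $v\ge u$. By (5), $N\ge(1-\kappa)\rho$, so $\epsilon\le\delta N$. Since $\bar r\ge0$, approximate complementarity gives $\lambda^Ga\le\epsilon$ and $\lambda^Hb\le\epsilon$.

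*Case $u+v\le0$.* Here $(\sigma,\tau)=-\lambda^\Phi(u,v)$ and $\lambda^\Phi N^2\le2\epsilon\le2\delta N$. Thus $|\sigma|,|\tau|\le2\delta$. By (6), we may take $(\alpha,\beta,\mu)=(\lambda^G,\lambda^H,0)$.

*Case $u+v>0$.* Here $v=N>0$, and so $\rho>0$. We claim that $a>0$ and $a\ge(1-\kappa)\rho$. This is clear if $\rho=a$. Otherwise $\rho=-b$, and $u+v>0$ gives

$$a-\psi(a)>\psi(b)-b\ge(1-\kappa)\rho\ge0,$$

which implies the claim. In particular, $\epsilon\le\delta a$ and $\lambda^G\le\delta$.

Next, $(\sigma,\tau)=\lambda^\Phi(v,u)$, so $\sigma\ge0$ and $\sigma|u|=|\tau|v\le\epsilon$. Hence $|\tau|\le\delta$. For $\nu=\min(\sigma,\lambda^H)$, (5) gives

$$\nu a\psi'(a)\le\nu\psi(a)=\nu b-\nu u\le2\epsilon\le2\delta a,$$

so $\nu\psi'(a)\le2\delta$. Take $(\alpha,\beta,\mu)=(0,\lambda^H-\nu,\sigma-\nu)$. By (6), the two errors in (10) are $|\lambda^G+\nu\psi'(a)-\tau|\le4\delta$ and $|\psi'(b)\tau|\le\delta$. Finally, $\beta b\le\epsilon$, $\beta\mu=0$, and $\mu(a\psi'(a)-b)\le-\mu u\le\epsilon$. □

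**Theorem 4.2.** *Under the standing assumptions, let $t_k=o(r_k)$. Let $x^k\to x^*$, where $x^k$ is $\epsilon_k$-stationary for $(R_k)$, $\epsilon_k\to0$, and*

$$\epsilon_k=o\big(\max(|G_i(x^k)|,|H_i(x^k)|)\big)\quad\text{for all }i\in\mathcal I^{00}. \tag{12}$$

*Then $x^*$ is M-stationary in each of the following cases.*

*(a) The sequence $\{\Lambda^k\}$ is bounded.*

*(b) MPCC-MFCQ holds at $x^*$.*

*(c) MPCC-CPLD holds at $x^*$, and there is $K\ge1$ with $|\lambda_i^{h,k}h_i(x^k)|\le K\epsilon_k$ for all $i$ and $k$.*

Condition (12) is the accuracy requirement of [8], read componentwise as in the proof given there. Thus case (a) contains [8, Lemma 4.4].

*Proof.* Assume (8). The estimate (12) also holds for $i\in\mathcal I^{+0}$, and $\kappa_k\to0$. So, for large $k$, Lemma 4.1 applies to all $i$ with a common $\delta_k\to0$. It provides numbers $\alpha_i^k,\beta_i^k,\mu_i^k$. Along a subsequence, the set $W=\{i:\mu_i^k>0\}$ and the signs of the $\lambda_i^{h,k}$ do not depend on $k$.

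Approximate complementarity gives $\lambda_i^{g,k}\to0$ for $i\notin\mathcal I_g$, and (10) gives $\alpha_i^k\to0$ for $i\in\mathcal I^{+0}$. Insert (10) in (7), and discard these terms together with the errors of size $O(\delta_k)$. We obtain (2) for the following family, in which $h_i$ carries the sign of its multiplier (plus if that is zero).

| $c_j$ | range of $i$ | $y_j^k$ | $d_j^k$ |
|---|---|---|---|
| $g_i$ | $i\in\mathcal I_g$ | $\lambda_i^{g,k}$ | $0$ |
| $\pm h_i$ | $1\le i\le m$ | $\lvert\lambda_i^{h,k}\rvert$ | $0$ |
| $-G_i$ | $i\in\mathcal I^{00}\setminus W$ | $\alpha_i^k$ | $0$ |
| $-H_i$ | $i\notin W$ | $\beta_i^k$ | $0$ |
| $H_i$ | $i\in W$ | $\mu_i^k$ | $-\psi_k'(G_i(x^k))\nabla G_i(x^k)$ |

All the $c_j$ vanish at $x^*$, and $d_j^k\to0$ because $\kappa_k\to0$.

Each constraint appears at most once in the table. So a non-negative combination of the $\nabla c_j(x^*)$ equals $D(x^*,\Lambda)$ for a vector $\Lambda$ with the same non-zero coefficients up to sign. This $\Lambda$ is of type M, since $\eta_i^G=0$ on $\mathcal I^{+0}\cup W$ and $\eta_i^G,\eta_i^H\ge0$ on $\mathcal I^{00}\setminus W$. It therefore suffices to check the corresponding case of Lemma 2.1.

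In case (a), the weights are bounded by (10) and (11). In case (b), a positive dependence would give a singular $\Lambda$.

In case (c), the dependence hypothesis follows from MPCC-CPLD in the same way. Put $e_k=K\epsilon_k$. For the first four rows, (3) holds with $w_j^k=1$, by Definition 2.1, the assumption on $h$, and (10). For the last row, let $L>0$ bound all $\|\nabla G_i(x^k)\|$ and take $w_j^k=G_i(x^k)/L$. Then (11) gives (3), as well as $w_j^k>0$ and $e_k/w_j^k\le KL\delta_k\to0$. □

For $\epsilon_k=0$, both (12) and the condition on $h$ hold automatically.

**Corollary 4.2.** *Under the standing assumptions, let $t_k=o(r_k)$ and let $x^k\to x^*$ be KKT points of $(R_k)$. If MPCC-CPLD holds at $x^*$, then $x^*$ is M-stationary.*

### 4.3 Two Counterexamples

Both examples work for every $\theta$ as in Section 3, and for all parameters that satisfy the standing assumptions and $t_k=o(r_k)$. One may take $t_k=r_k^{3/2}$, as in [8]. The index $k$ is assumed large.

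**Example 4.1** (MPCC-CRSC is not sufficient). Consider

$$\min_{x\in\mathbb R^3}\ x_1-x_2-x_3\quad\text{s.t.}\quad x_3^2-x_2\le0,\qquad0\le x_1\perp x_2\ge0,\qquad0\le x_3\perp1\ge0.$$

At $x^*=0$ we have $\mathcal I^{00}=\{1\}$ and $\mathcal I^{0+}=\{2\}$. A family of the form (1) consists of $\nabla G_2=(0,0,1)$ and some of

$$\nabla g=(0,-1,2x_3),\qquad\nabla G_1=(1,0,0),\qquad\nabla H_1=(0,1,0).$$

Modulo $\nabla G_2$ these vectors are constant. So every such family has constant rank, and MPCC-CRSC holds. The stationarity equation at the origin forces $\eta_1^G=1$ and $\eta_1^H=-1-\lambda^g<0$. Hence the origin is not M-stationary.

Put $x_3^k=\psi_k(1)\in(0,t_k]$ and $x_2^k=(x_3^k)^2$. Since $\theta'(0)>0$ and $0<x_2^k/t_k\le t_k$, there are positive $\xi_k\to0$ with $\theta(\xi_k)=x_2^k/t_k$. Put $x_1^k=r_k\xi_k$. Then $x^k\to0$, $x_2^k=\psi_k(x_1^k)$, and

$$s_k:=\psi_k'(x_1^k)=(t_k/r_k)\,\theta'(\xi_k)$$

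is positive and tends to zero.

At $x^k$ the lower bounds are inactive, $g=0$, $F_{11}=0<F_{21}$ and $F_{22}=0<F_{12}$. With $\mu_1=\lambda_1^\Phi F_{21}$ and $\mu_2=\lambda_2^\Phi F_{12}$, the KKT equation reads

$$(1,-1,-1)+\lambda^g(0,-1,2x_3^k)+\mu_1(-s_k,1,0)+\mu_2(0,0,1)=0.$$

Its unique solution is

$$\mu_1=1/s_k,\qquad\lambda^g=1/s_k-1,\qquad\mu_2=1-2\lambda^gx_3^k.$$

All three numbers are positive, because $s_k\to0$ and $\lambda^gx_3^k\le t_k/s_k=r_k/\theta'(\xi_k)\to0$. So $x^k$ is a KKT point of $(R_k)$. It is even a strict local minimizer, since the three active gradients form a basis of $\mathbb R^3$ and have positive multipliers.

The multipliers are unbounded and the limit is not M-stationary. This contradicts [8, Proposition 4.2]. A KKT point is $\epsilon$-stationary for every $\epsilon\ge0$, so it also contradicts [8, Theorem 4.5].

Both statements rest on the argument of [8, Theorem 2.3], where the multipliers are replaced using Carathéodory's lemma. A bound on the new multipliers does not bound the original ones. Moreover, the new ones need not satisfy the relation $\eta^G=-s\,\eta^H$, which is what produces M-stationarity. In Lemma 2.1, condition (3) controls the error caused by this replacement.

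**Example 4.2** (The condition on $h$ in Theorem 4.2(c) is needed). Consider

$$\min_{x\in\mathbb R^3}\ x_1-x_2\quad\text{s.t.}\quad x_3-x_2\le0,\qquad x_3=0,\qquad0\le x_1\perp x_2\ge0.$$

The constraints are linear, so MPCC-CRCQ, MPCC-CPLD and MPCC-CRSC all hold. At the origin, stationarity again forces $\eta^G=1$ and $\eta^H=-1-\lambda^g<0$. So the origin is not M-stationary.

Fix $\xi>0$ with $\theta'(\xi)>0$, and put

$$\epsilon_k=t_k\theta(\xi),\qquad x^k=(r_k\xi,\epsilon_k,\epsilon_k),\qquad s_k=(t_k/r_k)\,\theta'(\xi).$$

Then $g(x^k)=0$ and $F_1(x^k)=0<F_2(x^k)$. Choose

$$\lambda^G=\lambda^H=0,\qquad\lambda^\Phi F_2(x^k)=1/s_k,\qquad\lambda^g=-\lambda^h=1/s_k-1.$$

Every KKT condition holds exactly, except that $h(x^k)=\epsilon_k$. Thus $x^k$ is $\epsilon_k$-stationary and $x^k\to0$. Both (12) and $\epsilon_k=o(r_k)$ are satisfied, so [8, Theorem 4.5] fails even for linear data.

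## 5 Concluding Remarks

With bounded multipliers, the S-, M- and A-stationarity conclusions for limits of KKT points all follow from identity (9). Lemma 4.1 carries the M-stationarity conclusion over to inexact points when $t=o(r)$ and (12) holds.

Without bounded multipliers, a small slope of the relaxed boundary can be offset by a large multiplier. For KKT points and $t=o(r)$, MPCC-CPLD still guarantees an M-stationary limit, whereas MPCC-CRSC does not. We have not determined the weakest constraint qualification with this property.
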